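# Asymptotically Sharp Worst-Case Rates for Matching Pursuit in Block Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Matching Pursuit on $m$ real blocks with redundancy factor at least $\beta$ and Babel block function at most $\delta\le\beta^2/2$. Let $\sigma=\sqrt{1-\beta^2}$, and let $Q$ be the worst long-run contraction of the residual per $m$ iterations. For $\beta<1$ and $\delta>0$ we construct dictionaries whose contraction approaches $\sigma+\delta/\sqrt{2+2\sigma}$ as $m\to\infty$. We also prove $Q\le(1+O(\sqrt{\sigma+\delta}))(\sigma+\delta/\sqrt2)$ for every $m$. Thus $\sigma+\delta/\sqrt2$ is the exact leading term for many highly redundant, weakly coupled blocks. Under a bound on the block coherence, we find the leading term as $\beta\to1$ for every $m\ge2$. These results determine when the factor $m$ in the known rates can be replaced by $o(m)$. We also show that the rate based on the Bore function is optimal as the rank grows, and that the proposed rate $(1-\beta^2/m)^n$ is false.

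## I. BLOCK DICTIONARIES AND THEIR SWEEP FACTOR

We work in a real Euclidean space. A dictionary is a union of blocks $B_i$, each a compact set of unit vectors. Let $P_i$ be the orthogonal projector onto $V_i=\operatorname{span}B_i$, and put $M_i(v)=\max_{g\in B_i}|\langle v,g\rangle|$. The first definition is taken from [1]; see also [2].

*Definition 1:* The block coherence and the Babel block function are
$$\mu_B=\max_{i\ne j}\max_{g\in B_j}M_i(g),\qquad \mu_{1B}(k)=\max_{|J|=k}\ \max_{j\notin J,\ g\in B_j}\ \sum_{i\in J}M_i(g).$$
The Bore function is at most $\xi$ if each block contains a basis of its span whose Gram matrix has absolute off-diagonal row sums at most $\xi$. The largest rank of a block is denoted by $R$.

*Definition 2:* The redundancy factor is at least $\beta>0$ if
$$\beta\|P_iv\|\le M_i(v)\quad\text{for all } i,v. \tag{1}$$
This is the constant of Mallat and Zhang [3], taken block by block. We always write $\sigma=\sqrt{1-\beta^2}$.

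A *run* of Matching Pursuit (MP) starts from $r_0=f$. It selects an atom $g_n$ maximizing $a_n=|\langle r_n,g_n\rangle|$ and sets $r_{n+1}=r_n-\langle r_n,g_n\rangle g_n$.

Suppose $f$ lies in the span of $m$ blocks. Extending Tropp's argument [4], the authors of [1] show that MP stays in these blocks when
$$R\mu_{1B}(m)+\xi+R\mu_{1B}(m-1)<1. \tag{2}$$
Under (2), Theorems 3 and 4 of [1] state respectively that
$$\|r_n\|^2\le\Big(1-\frac{1-\xi-R\mu_{1B}(m-1)}{Rm}\Big)^n\|f\|^2, \tag{3}$$
$$\|r_n\|^2\le(1-\beta^2/m)^n\|f\|^2. \tag{4}$$
The authors expect $\beta$ to be near one. They suggest that tracking the selected blocks could replace $m$ in (4) by some $h(m)\ll m$.

To study the rate we discard the blocks that are never selected. We thus consider dictionaries of $m\ge2$ blocks satisfying (1) and
$$\mu_{1B}(m-1)\le\delta\le\beta^2/2, \tag{5}$$
with $f$ in their span. This covers the whole range (2), because Gershgorin's theorem gives a redundancy factor of at least $\sqrt{(1-\xi)/R}$. Note that (5) implies $\sigma+\delta<1$.

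*Definition 3:* The *sweep factor* of a run is $\limsup_n\|r_n\|^{m/n}$. Its supremum over all these dictionaries, signals and runs is $Q=Q(m,\beta,\delta)$. Its supremum over those with $\mu_B\le\mu$, where $\delta=(m-1)\mu$, is $Q_B=Q_B(m,\beta,\mu)$.

The closest earlier rates are those of Gribonval and Vandergheynst [5] for single atoms, of Eldar, Kuppinger and Bölcskei [6] for orthonormal blocks, and of Locatello et al. [7] for general atom sets. Like (3), they iterate a one-step estimate, which cannot guarantee an energy factor below $1-1/m$. Nutini et al. [8] track the selections of greedy coordinate descent on sparse graphs. Sharp polynomial rates for unrestricted dictionaries are due to Klusowski and Siegel [9]. We know of no published matching bounds for $Q$ or $Q_B$.

Our main result, Theorems 2 and 3, is that for $\beta<1$ and $0<\delta\le\beta^2/2$,
$$\sigma+\frac{\delta}{\sqrt{2+2\sigma}}\ \le\ \liminf_{m\to\infty}Q\ \le\ \sup_mQ\ \le\ \big(1+C\sqrt{\sigma+\delta}\big)\Big(\sigma+\frac{\delta}{\sqrt2}\Big),$$
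with an absolute constant $C$. Section IV treats $Q_B$. Section V draws the consequences for (3), (4) and $h(m)$.

As in [9], [10], our examples prescribe the residuals and build the dictionary around them. We also borrow ideas from classical relaxation theory [11]: the maximum norm for diagonally dominant systems, forward and backward sweeps, and Young's eigenvalue relation for two blocks.

## II. UPPER BOUNDS ON THE RATE

We first give two estimates valid at every iteration. Put
$$\varepsilon=\delta/\beta^2\le\tfrac12,\qquad S(z)=z+z^2+\dots+z^{m-1}.$$

**Theorem 1:** Under (1) and (5), every run satisfies
$$\|r_n\|^2\le\Big(1-\frac{\beta^2-\delta}{m}\Big)^n\|f\|^2. \tag{6}$$
If moreover $0<z\le1$ and $z^m\ge\sigma+\min\{\delta,\mu_BS(z)\}$, then
$$\|r_n\|\le\sqrt2\,m\,z^{\,n-m+1}\|f\|. \tag{7}$$
In particular $Q\le\sigma+\delta$.

**Lemma 1:** For $v_j\in V_j$ and $f\in\sum_jV_j$,
$$\Big\|P_i\sum_{j\ne i}v_j\Big\|\le\varepsilon\max_{j\ne i}\|v_j\|,\qquad \sum_i\|P_if\|^2\ge(1-\varepsilon)\|f\|^2. \tag{8}$$
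The sum of the $V_j$ is direct.

*Proof of Lemma 1.* For $g\in B_i$, (1) gives
$$\Big|\Big\langle g,\sum_{j\ne i}v_j\Big\rangle\Big|\le\sum_{j\ne i}\frac{M_j(g)}{\beta}\|v_j\|\le\frac\delta\beta\max_{j\ne i}\|v_j\|.$$
A second use of (1) proves the first inequality.

Write $f=\sum c_jv_j$ with unit vectors $v_j\in V_j$. By the first inequality with suitable signs, their Gram matrix has absolute off-diagonal row sums at most $\varepsilon$. Hence $\|f\|^2\ge(1-\varepsilon)\sum c_j^2$, and the sum is direct. The second inequality follows from $\|f\|^2\le\sum|c_j|\,\|P_jf\|$ and Cauchy–Schwarz. □

*Proof of Theorem 1.* By (1) and (8),
$$a_n^2\ge\frac{\beta^2-\delta}{m}\|r_n\|^2, \tag{9}$$
which gives (6).

For (7), put $\varphi=\min\{\delta,\mu_BS(z)\}$. Given a residual $r\ne0$, number the blocks so that the norms $y_k=\|P_kr\|$ satisfy $y_0\ge\dots\ge y_{m-1}$, and set
$$\Lambda(r)=\sum_{k=0}^{m-1}z^{-k}y_k.$$
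By the rearrangement inequality, no other numbering gives a smaller sum.

Suppose MP selects $g\in B_i$ with coefficient of modulus $a$, producing $r'$. Then $\beta y_0\le a\le y_i$. The norm $y_i$ becomes $\sqrt{y_i^2-a^2}$, and each other $y_k$ grows by at most $aM_k(g)/\beta$. We bound $\Lambda(r')$ using the numbering in which block $i$ is moved to the last place:
$$\Lambda(r')\le\sum_{k<i}z^{-k}y_k+\sum_{k>i}z^{1-k}y_k+z^{1-m}\Big(\sqrt{y_i^2-a^2}+\frac{a\varphi}{\beta}\Big).$$
Since $(1-z)\sum_{k<i}z^{-k}y_k\le(z^{1-i}-z)y_0$ and $z^{1-i}\le z^{1-m}$, we get
$$\Lambda(r')-z\Lambda(r)\le-zy_0+z^{1-m}\Big(y_0-y_i+\sqrt{y_i^2-a^2}+\frac{a\varphi}{\beta}\Big).$$

The bracket increases with $y_i$. It is therefore at most $y_0(\sqrt{1-b^2}+b\varphi/\beta)$, where $b=a/y_0\in[\beta,1]$. This expression decreases in $b$ because $\varphi\le\beta^2$. So the bracket is at most $(\sigma+\varphi)y_0\le z^my_0$, and $\Lambda(r')\le z\Lambda(r)$.

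Finally, $\Lambda(f)\le mz^{1-m}\|f\|$, while $\Lambda(r_n)\ge\|r_n\|/\sqrt2$ by (8). □

This proof allows each atom to spend its whole Babel sum on slowing down other blocks. Symmetry of the inner product forces a loss, which the next theorem measures.

**Theorem 2:** There is an absolute constant $C$ such that, for all $m\ge2$ and $\delta\le\beta^2/2$,
$$Q\le\big(1+C\sqrt{\sigma+\delta}\big)\big(\sigma+\delta/\sqrt2\big).$$

*Proof of Theorem 2.* Since $Q\le\sigma+\delta$, we may assume that $\sigma+\delta$ is positive and small enough that $\theta=\sigma(1+\varepsilon)+\varepsilon\le1/9$. Put $\eta=\sqrt\theta$, and consider a run that does not terminate. Write
$$r_t=\sum_jf_j(t),\qquad f_j(t)\in V_j,\qquad F_t=\max_j\|f_j(t)\|.$$
By (8), $\|P_jr_t-f_j(t)\|\le\varepsilon F_t$ for every $j$.

Let $i=i_t$ be the block selected at time $t$. Only $f_i$ changes, and
$$f_i(t+1)=P_ir_{t+1}-\sum_{j\ne i}P_if_j(t),\qquad \|P_ir_{t+1}\|\le\sigma(1+\varepsilon)F_t. \tag{10}$$
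Also $\|f_i(t)\|\ge a_t-\varepsilon F_t\ge(\beta(1-\varepsilon)-\varepsilon)F_t$. Therefore
$$\|f_i(t+1)\|\le\theta F_t,\qquad \|f_i(t)\|\ge(1-2\theta)F_t. \tag{11}$$
In particular $F_t$ is nonincreasing.

Call block $j$ *large* at time $t$ if $\|f_j(t)\|>\eta F_t$. The selected block is always large. The first inequality in (11) gives the following fact.

(∗) If a block is selected at time $s$ and is large at time $t>s$, then $F_t<\eta F_s$.

Let a hat denote normalization, with $\hat0=0$. If $j\ne i_s$ is large at time $s$, set
$$K(s,j)=|\langle \hat f_{i_s}(s+1),\hat f_j(s)\rangle|,$$
and otherwise set $K(s,j)=0$. Define
$$A_t=\sum_jK(t,j),\qquad A'_t=\sum_sK(s,i_t).$$
The second sum runs over the times $s<t$ after the previous selection of $i_t$, or over all $s<t$ if there was none.

We take the inner product of (10) with $\hat f_i(t+1)$ and apply (8) to the blocks that are not large. This gives
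$$\|f_i(t+1)\|\le\big(\sigma(1+\varepsilon)+A_t+\eta\varepsilon\big)F_t. \tag{12}$$

If $s$ contributes to $A'_t$, then $f_i(s)=f_i(t)$, so $\eta F_s<\|f_i(t)\|\le F_t$. By (∗), block $i_s$ is not large at any time in $(s,t]$. Hence the blocks $i_s$ contributing to $A'_t$ are distinct, and none of them contributes to $A_t$.

We can thus write $A_t\le\|P_ix\|$ and $A'_t\le\|P_ix'\|$, where $x$ and $x'$ are sums of unit vectors taken from spaces $V_j$, $j\ne i$, with no $j$ used twice. By (8), $\|P_i(x\pm x')\|\le\varepsilon$ for both signs. The parallelogram law gives $A_t^2+A_t'^2\le\varepsilon^2$, so
$$A_t+A'_t\le\sqrt2\,\varepsilon. \tag{13}$$

A term $K(s,j)$ with $s<n$ occurs in some $A'_t$ with $t<n$, unless $j$ is not selected in $(s,n)$. For fixed $j$, these exceptional terms involve the single vector $f_j(n)$ and distinct blocks $i_s$, by the argument just given. Their sum is at most $\varepsilon$. Hence $\sum_{t<n}A_t\le\sum_{t<n}A'_t+m\varepsilon$, and (13) yields
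$$\sum_{t<n}A_t\le\frac{n\varepsilon}{\sqrt2}+\frac{m\varepsilon}2.$$

Put $\rho_t=\|f_{i_t}(t+1)\|/\|f_{i_t}(t)\|$. By (11) and (12),
$$\sum_{t<n}\rho_t\le n\bar q+m,\qquad \bar q=\frac{\sigma(1+\varepsilon)+\varepsilon/\sqrt2+\eta\varepsilon}{1-2\theta}.$$
Discard the last selection of each block before time $n$. This leaves $N\in[n-m,n]$ times. For each block the product of the remaining ratios telescopes, and by (11) it is at least $F_n/(2F_0)$. The arithmetic-geometric mean inequality gives
$$\Big(\frac{F_n}{2F_0}\Big)^m\le\Big(\frac{n\bar q+m}{N}\Big)^N.$$
Since $\|r_n\|\le mF_n$, the sweep factor is at most $\bar q$, which has the asserted form. □

For blocks of rank one, $P_ix$ and $P_ix'$ are parallel, so (13) holds with $\varepsilon$ in place of $\sqrt2\,\varepsilon$. The coefficient of $\delta$ then drops to $1/2$. We show next that rank three already requires $1/\sqrt2$.

## III. A SLOW DICTIONARY

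In our example MP visits groups of blocks alternately forwards and backwards. A single inner product then slows down one block on the forward pass and another on the backward pass.

**Theorem 3:** For $0<\beta<1$ and $0<\delta\le\beta^2/2$,
$$\liminf_{m\to\infty}Q(m,\beta,\delta)\ge\sigma+\frac{\delta}{\sqrt{2+2\sigma}}.$$
Blocks of rank at most three suffice.

The atoms that MP selects will be called *core atoms*. The next lemma supplies the remaining ones.

**Lemma 2:** Let the core atoms of block $i$ lie in a plane $E_i$. Take orthonormal vectors $u_i$ orthogonal to all the planes. Complete block $i$ with all unit vectors of $E_i\oplus\mathbb Ru_i$ whose component in $E_i$ has norm at most $\beta$. Then (1) holds. For $r\in\sum_jE_j$, the largest correlation of $r$ with an added atom of block $i$ is $\beta\|P_ir\|$.

*Proof of Lemma 2.* A vector of $V_i$ with norm at most $\beta$ and planar component $x$ lies between the added atoms $x\pm\sqrt{1-\|x\|^2}\,u_i$. So the convex hull of the block contains the ball of radius $\beta$ in $V_i$, which gives (1). The second claim holds because $P_ir\in E_i$. □

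*Proof of Theorem 3.* Fix $q$ with $\sigma<q<\sigma+\delta/\sqrt{2+2\sigma}$. Choose $0<\sigma'<\sigma$ such that $\sqrt{2+2\sigma}\,(q-\sigma')<\delta$, and put $\beta'=\sqrt{1-\sigma'^2}>\beta$. For an integer $L\ge3$ define
$$\lambda=q^{1/L},\qquad \nu=\frac{q-\sigma'}{(L-1)\lambda},\qquad \omega=q-\sigma'-\frac\nu\lambda.$$
For all large $L$,
$$\omega>0,\qquad \beta(1+\nu/\lambda)<\beta',\qquad \sqrt{2+2\sigma}\,\frac{q-\sigma'}{\lambda}<\delta. \tag{14}$$

*The dictionary.* Take unit vectors $g_{p,j}$, where $p\in\mathbb Z/2L\mathbb Z$ and $1\le j\le L$. Their only nonzero mutual inner products are
$$\begin{aligned}
\langle g_{p,j},g_{p+L,\,L+1-j}\rangle&=-\sigma' &&(1\le j\le L),\\
\langle g_{p,j},g_{p+L,\,L+2-j}\rangle&=-\omega &&(2\le j\le L),\\
\langle g_{p,1},g_{p+L+1,\,j}\rangle&=-\nu &&(2\le j\le L).
\end{aligned}$$
Call two atoms *mates* if they are paired in the first line. At each atom, the other two lines have total weight $\omega+\nu$ or $(L-1)\nu$. Both numbers are at most $(q-\sigma')/\lambda<\delta$. The prescribed Gram matrix is strictly diagonally dominant, so the vectors exist.

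Each of the $L^2$ pairs of mates is the core of a block, which we complete by Lemma 2. The basis $v,v'$ dual to a pair of mates $g,g'$ in their plane satisfies
$$\|v\|=\|v'\|=1/\beta',\qquad \|v\pm v'\|\le\sqrt{2+2\sigma}/\beta'. \tag{15}$$
Hence the planar part of every atom of the block is $xg+x'g'$ with $|x|,|x'|\le1$ and $|x|+|x'|\le\sqrt{2+2\sigma}$. Using the last bound for a fixed atom, and the first for the atoms of the other blocks, we obtain
$$\mu_{1B}(L^2-1)\le\sqrt{2+2\sigma}\,\frac{q-\sigma'}{\lambda}<\delta.$$

*The run.* List the pairs $(p,j)$, now with $p\in\mathbb Z$, in lexicographic order, with $(0,1)$ at time $0$. If $(p,j)$ occurs at time $t$, put $g_t=g_{p,j}$ and $a_t=\lambda^p$. Define $r_n=\sum_{t\ge n}a_tg_t$ and $f=r_0$.

We have $r_{n+2L^2}=q^2r_n$. Summing over one period, with $g_n=g_{p,j}$, gives
$$(1-q^2)\langle r_{n+1},g_n\rangle=\lambda^pq\cdot\begin{cases}q-\sigma'-\omega-\nu/\lambda,&j\ge2,\\ q-\sigma'-(L-1)\nu\lambda,&j=1.\end{cases}$$
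Both expressions vanish, so $\langle r_n,g_n\rangle=a_n$. It remains to check that no atom has a larger correlation.

The correlation with a core atom is zero just after that atom is used. It is then nondecreasing until the next use, because distinct core atoms have nonpositive inner products. The coefficients $a_t$ are nonincreasing, so all core correlations at time $n$ lie in $[0,a_n]$.

For the added atoms, fix a block and let $g_{p,j}$ be its most recently used core atom. Before its mate is used, the only step that can alter the correlation with $g_{p,j}$ is $(p+L-1,1)$. This correlation is therefore at most $\nu\lambda^{p+L-1}\le(\nu/\lambda)a_n$. By (14) and (15),
$$\beta\|P_ir_n\|\le\frac{\beta}{\beta'}\Big(1+\frac\nu\lambda\Big)a_n<a_n.$$
Thus $(r_n)$ is a run.

For general $m$, take $L=\lfloor\sqrt m\rfloor$ and append $m-L^2$ single-atom blocks orthogonal to everything else. The sweep factor is $q^{m/L^2}$, which tends to $q$. □

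The example can be adjusted in three ways.

1) *The blocks can be made finite.* Keep a sufficiently dense finite set of added atoms with planar norm below $\beta$. The run is unchanged, and the redundancy factor decreases by as little as we wish.

2) *Ties can be removed.* Use coefficients $\lambda^pb_j$ with $b_1>\dots>b_L$ near $1$, and let $\nu$ depend on $j$. The $L$ orthogonality equations are linear in $\omega,\nu_2,\dots,\nu_L$ and nonsingular at $b_j\equiv1$. They therefore have a nearby solution, and the strict inequalities persist.

3) *The recovery condition (2) can be met.* If $\beta^2>2/3$, each completed block contains an orthonormal basis. After one more orthogonal block is appended, (2) holds whenever $\delta<1/6$.

## IV. RATE UNDER A BOUND ON THE BLOCK COHERENCE

A bound on $\mu_B$ prevents the coupling from concentrating on a few blocks, and the answer changes. In this section $\delta=(m-1)\mu\le\beta^2/2$ and $\sigma+\mu>0$. Since $(\sigma+\mu S(z))/z^m$ is strictly decreasing, the equation
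$$z^m=\sigma+\mu(z+z^2+\dots+z^{m-1})$$
has a unique positive root $z_*$, and $z_*<1$. Put $q_*=z_*^m$.

**Theorem 4:** Under these assumptions,

1) $\frac{16}{25}q_*\le Q_B\le q_*$;

2) if $m\ge3$, then $Q_B\ge(1-4\sigma^{1/5})q_*$;

3) $1-\delta\le\dfrac{1-Q_B^2}{\beta^2-\delta}\le\dfrac1{1-\delta}$.

For the examples, put $\chi(t)=\operatorname{sign}(m/2-t)$ and $T(z)=\sum_{t=1}^{m-1}\chi(t)z^t$. For $0<z<1$ we have $0\le T\le S$.

**Lemma 3:** Let $0<z<1$ and $q=z^m$. Suppose that either

(A) $q^2=\sigma^2+\mu qS(z)$, or

(B) $\sigma>0$, $\mu<1-z$, $q\ge\mu S(z)$ and $\beta^2(q-\mu S(z))(q-\mu T(z))=\sigma^2(1-q^2)$.

Then some dictionary satisfying (1) and $\mu_B\le\mu$ has a run with $\|r_n\|=z^n\|f\|>0$ for all $n$.

*Proof of Lemma 3.* Put $(c,c')=(\mu/\beta^2,0)$ in case (A), and $(c,c')=(\mu,\mu)$ in case (B). In both cases the numbers
$$\alpha=\frac{q-cS}{1-q},\qquad \alpha'=\frac{q-c'T}{1+q}$$
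satisfy $\alpha\ge0$, $0<\alpha'<1$ and $1+\alpha\alpha'=\beta^{-2}$. Let $\kappa=\sqrt{\alpha'/(\alpha+\alpha')}$ and $\kappa'=\sqrt{\alpha/(\alpha+\alpha')}$.

Take unit vectors $w_i,e_i$ for $0\le i<m$, with every $w_i$ orthogonal to every $e_j$, and
$$\langle w_i,w_j\rangle=-c,\qquad \langle e_i,e_j\rangle=c'\chi(|i-j|)\qquad(i\ne j).$$
They exist by diagonal dominance. Extend them by $w_{t+m}=w_t$ and $e_{t+m}=-e_t$, and read block indices modulo $m$. Since $\chi(m-t)=-\chi(t)$, we have $\langle e_n,e_{n+t}\rangle=c'\chi(t)$ for all $n$ and $1\le t<m$.

Give block $i$ the core atoms $\kappa w_i\pm\kappa'e_i$ and complete it by Lemma 2. If $P_ir=xw_i+ye_i$, then
$$M_i(r)=\max\big\{\kappa|x|+\kappa'|y|,\ \beta\sqrt{x^2+y^2}\big\}. \tag{16}$$
Put $g_t=\kappa w_t+\kappa'e_t$ and $r_n=\sum_{t\ge n}z^tg_t$. Summing geometric series gives
$$P_nr_n=z^n\big(\kappa(1+\alpha)w_n+\kappa'(1-\alpha')e_n\big). \tag{17}$$
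Since $\kappa^2\alpha=\kappa'^2\alpha'$, we get $\langle r_n,g_n\rangle=z^n$ and $\|P_nr_n\|^2=z^{2n}(1+\alpha\alpha')$. By (16), $g_n$ is a best atom of its block, with $M_n(r_n)=z^n$. Also $\|r_n\|^2=\sum_{t\ge n}z^{2t}$.

It remains to bound $\mu_B$ and to show that $M_n(r_t)<z^t$ for $n-m<t<n$.

In case (A), $\kappa^2(1+\alpha\alpha')\le1$, so $\kappa\le\beta$. Every atom of block $i$ thus has $w_i$-coordinate at most $\beta$ in modulus, and $\mu_B\le c\beta^2=\mu$. As $t$ goes from $n-m+1$ to $n$, $\langle r_t,e_n\rangle$ is constant. Meanwhile $\langle r_t,w_n\rangle$ is nondecreasing, starting from $z^{n-m}\kappa\alpha\ge0$. So (16) gives $M_n(r_t)\le M_n(r_n)<z^t$.

In case (B), $\mu_B\le\max(c,c')=\mu$. Since $\mu<1-z$,
$$M_n(r_t)\le z^n+\mu(z^t+\dots+z^{n-1})<z^t.\qquad\square$$

*Proof of Theorem 4.* The function $S(z)/z^{m/2}=\sum_{t=1}^{m-1}\cosh((t-m/2)\log z)$ is nonincreasing on $(0,1]$. For $z\le z_*$ and $q=z^m$, this gives
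$$\mu S(z)\ge\sqrt{q/q_*}\,(q_*-\sigma),\qquad \sigma+\mu S(z)\ge\sqrt{qq_*}. \tag{18}$$

1) The upper bound follows from (7). Equation (A) has a root $z_0\in(0,1)$, because $\sigma^2+\delta<1$. With $q_0=z_0^m$, Lemma 3 gives $q_0\le Q_B\le q_*$. By (18) and (A),
$$\sqrt{q_0q_*}\le\sigma+\mu S(z_0)=q_0+\sigma-\sigma^2/q_0\le\tfrac54q_0,$$
so $q_0\ge\frac{16}{25}q_*$.

2) If $\sigma\mu=0$, then $q_0=q_*$. We may therefore assume $\mu>0$ and $0<\sigma<4^{-5}$. Since $q_0\ge\mu S(z_0)$, (18) gives $q_0\ge(1-\sigma/q_*)^2q_*$. This settles the case $q_*\ge\sigma^{4/5}$.

Suppose $q_*<\sigma^{4/5}$. At $z=1-\mu$ we have $z\ge3/4$ and $z^{m-1}\ge9/16$, so
$$z^m-\mu S(z)=z(2z^{m-1}-1)\ge3/32>\sigma.$$
Hence $z_*<1-\mu$.

The left side of the equation in (B) vanishes at the positive root of $z^m=\mu S(z)$. At $z_*$ it is at least $\beta^2\sigma^2\ge\sigma^2(1-q_*^2)$. So (B) holds at some $z_1$ between these two points, and $Q_B\ge q_1=z_1^m$.

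For $m\ge3$ we have $S-T\le2z^{\lceil m/2\rceil-1}S\le2z^{m/4}S$. The equation in (B) and (18) now give
$$q_1\ge\mu T(z_1)+\sigma\sqrt{1-q_1^2}\ge(1-2q_*^{1/4})\sqrt{q_1q_*}.$$
Thus $q_1\ge(1-4\sigma^{1/5})q_*$.

3) Since $S(z_0)\ge(m-1)q_0$, equation (A) gives
$$q_0^2\ge\frac{1-\beta^2}{1-\delta}. \tag{19}$$
This is the right-hand inequality.

For the other, take any run and number the blocks $0,\dots,m-1$ in order of first selection, with unselected blocks last. Block $t$ is not selected before time $t$, so
$$\beta\|P_tf\|\le M_t(f)\le a_t+\mu\sum_{s<t}a_s\qquad(0\le t<m).$$
The strictly lower triangular matrix $N$ of ones satisfies $\|I+\mu N\|^2\le1+\delta+\delta^2\le1/(1-\delta)$. With (8), this yields
$$\|f\|^2-\|r_m\|^2=\sum_{t<m}a_t^2\ge(1-\delta)(\beta^2-\delta)\|f\|^2.$$
Iterating completes the proof. □

Two blocks, the case considered at the end of [1], obey a different law.

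**Theorem 5:** Let $m=2$, $\beta<1$ and $0<\mu\le\beta^2/2$. Let $q_2>\sigma$ be the solution of
$$q^2-\sigma^2=\mu\sqrt{q(q^2+\sigma^2)}.$$
Then $Q_B/q_2\to1$ as $\beta\to1$, uniformly in $\mu$.

*Proof of Theorem 5.* With $k=\sigma/q_2\in(0,1)$, the equation reads
$$\mu=\sqrt{q_2}\,\frac{1-k^2}{\sqrt{1+k^2}}. \tag{20}$$
The right side increases from $0$ to $\infty$ with $q_2$, so the solution exists and is unique.

*Upper bound.* We work in the external orthogonal sum $V_1\oplus V_2$. The operator $G(v_1,v_2)=(P_1v_2,P_2v_1)$ is self-adjoint, and $\|G\|\le\mu/\beta^2$ by (8). Decompose
$$(P_1r_t,P_2r_t)=d_t+n_t+o_t.$$
Here $d_t=\langle r_t,g_t\rangle g_t$ and $n_t$ lie in the selected summand, and $o_t$ lies in the other. We have $n_t\perp d_t$, $\|n_t\|\le\sigma a_t/\beta$ and $\|o_t\|\le a_t/\beta$.

If the selected block changes at time $t+1$, then $o_{t+1}=n_t$. Otherwise $a_{t+1}\le\|n_t\|$. In both cases $o_{t+1}\perp d_t$ and $\|o_{t+1}\|\le\sigma a_t/\beta^2$. The MP update is
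$$d_{t+2}+Gd_{t+1}=o_{t+1}+(n_{t+1}-n_{t+2}-o_{t+2}).$$

Put $Z=\sqrt{q_2}/\beta^2\ge\sqrt\sigma$, $x_t=Z^{-t}d_t$, $\Gamma=-G/Z$ and $p_t=Z^{-t-2}o_{t+1}$. Then
$$p_t\perp x_t,\qquad \|p_t\|\le k\|x_t\|,\qquad \|\Gamma\|\le\frac{1-k^2}{\sqrt{1+k^2}},$$
$$x_{t+2}-\Gamma x_{t+1}=p_t+O\big(\sqrt\sigma(\|x_{t+1}\|+\|x_{t+2}\|)\big).$$
All implied constants are absolute for small $\sigma$. Define
$$\Phi_t=\|x_{t+1}\|^2-\langle\Gamma x_t,x_{t+1}\rangle+\tfrac{1+k^2}2\|x_t\|^2\ \ge\ \tfrac16\big(\|x_t\|^2+\|x_{t+1}\|^2\big).$$
The recurrence gives $\|x_{t+2}\|^2=O(\Phi_t)$, and then
$$\Phi_{t+1}-\Phi_t=\|p_t\|^2+\langle\Gamma x_{t+1},p_t+x_t\rangle-\tfrac{1+k^2}2\|x_t\|^2-\tfrac{1-k^2}2\|x_{t+1}\|^2+O(\sqrt\sigma\,\Phi_t).$$
Since $\|p_t+x_t\|\le\sqrt{1+k^2}\|x_t\|$, the explicit terms sum to at most $-\frac{1-k^2}2(\|x_t\|-\|x_{t+1}\|)^2\le0$. So $\Phi_{t+1}\le(1+O(\sqrt\sigma))\Phi_t$. By (9), $Q_B\le(1+O(\sqrt\sigma))q_2$.

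*Lower bound.* Fix $0<\eta<1/3$. Equation (A) gives $Q_B\ge q_0\ge\max(\sigma,\mu^2)$. By (20), this is at least $(1-\eta)q_2$ unless $k\in[\eta,1-\eta]$.

In that remaining case, round $\arctan k$ down to a multiple $\psi$ of $\pi/N$. For an integer $N$ depending only on $\eta$, we have $\psi>0$ and
$$\frac{\cos2\psi}{\cos\psi}\le(1+\eta)\frac{1-k^2}{\sqrt{1+k^2}}.$$
Put $z=(1-\eta)\sqrt{q_2}\le\sqrt{\sigma/\eta}$, $\zeta=ze^{\mathrm i\psi}$, and
$$c=\frac{z(\cos2\psi-z^2)}{(1-z^2)\cos\psi},\qquad \tau=\frac{z^2\tan\psi}{1-z^2}.$$
Comparing real and imaginary parts shows that $\zeta-c=\mathrm i\tau(\zeta^{-1}-\zeta)$. For $\sigma$ small in terms of $\eta$, we have $0<c\le\mu$, $c<1-z$ and $\tau\le\sigma<\pi/(2N)$.

Take two copies of the real plane $\mathbb C$, with inner product $-c\operatorname{Re}(v\bar v')$ between different copies. Give each the core atoms $e^{\mathrm i\pi j/N}$, $0\le j<N$, and complete by Lemma 2. Then $\mu_B\le c$.

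Let $r_n=\sum_{t\ge n}d_t$, where $d_t$ is $\zeta^t$ placed in copy $t\bmod2$. We obtain
$$P_nr_n=\zeta^n\frac{1-c\zeta}{1-\zeta^2}=\zeta^n(1+\mathrm i\tau).$$
Because $\tau<\pi/(2N)$ and $\beta\sqrt{1+\tau^2}<1$, the best atom of this block is parallel to $\zeta^n$, with correlation $z^n$. The other block has correlation at most $z^{n+1}+cz^n<z^n$. So $(r_n)$ is a run, with sweep factor $(1-\eta)^2q_2$. □

For example, $\mu^2=\frac9{10}\sigma$ gives $q_2=2\sigma$ and $q_*=\frac52\sigma$. The restriction $m\ge3$ in Theorem 4 is therefore necessary.

## V. LIMITS OF THE EARLIER RATES

We can now answer the question about $h(m)$. Define $h$ by $1-\beta^2/h=Q^{2/m}$. It is the infimum of the denominators for which every run obeys $\|r_n\|^2=O((1-\beta^2/h)^n)$.

**Theorem 6:** Let $m\ge2$, $\delta\le\beta^2/2$ and $\sigma+\delta>0$. With $\ell=-\log(1-\beta^2+\delta)$,
$$\frac{\beta^2m}{4\ell}\le h\le\beta^2\Big(1+\frac{2m}{\ell}\Big).$$
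Consequently, as $m\to\infty$, we have $h=o(m)$ if and only if $\beta\to1$ and $\delta\to0$.

*Proof of Theorem 6.* Put $x=\sigma^2+\delta=e^{-\ell}$. Since $S(z)\ge(m-1)z^{m/2}$, equation (A) with $\mu=\delta/(m-1)$ gives $q_0^2\ge xq_0^{3/2}$. Hence $Q^2\ge x^4$.

If $x\le1/4$, then $Q\le\sigma-\sigma^2+x\le\sqrt x$, because $t-t^2$ increases on $[0,1/2]$. If $x\ge1/4$, then (6) gives $Q^2\le e^{x-1}\le\sqrt x$. In all cases $e^{-4\ell}\le Q^2\le e^{-\ell/2}$.

The bounds on $h$ follow from $1/y\le1/(1-e^{-y})\le1+1/y$. The last assertion follows because $1-e^{-\ell}\le\beta^2\le1$. □

Finally, two redundant atoms per block suffice to make (3) nearly an equality in the exponent when the rank is large.

**Theorem 7:** Let $m\ge2$, $R\ge3$ and $\xi,\mu\ge0$, with $R(2m-1)\mu+\xi<1$. Put $\delta=(m-1)\mu$. There are $m$ blocks of rank $R$, each with $R+2$ atoms, with Bore function at most $\xi$ and $\mu_B=\mu$, and a nonzero signal in their span, such that
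$$\|r_n\|^2\ge\Big(1-\frac{1-\xi-(R-1)\delta}{(R-2)m}\Big)^n\|f\|^2\quad\text{for all }n. \tag{21}$$

*Proof of Theorem 7.* Put $b^2=(1-\xi)/(R-1)$, so that $\delta<b^2/2$. Use the core atoms of Lemma 3(A) with $b$ in place of $\beta$.

We complete block $i$ differently. Let $s_{i,1},\dots,s_{i,R-1}$ be unit vectors forming a regular simplex in a new orthogonal space of dimension $R-2$. Add the atom $e_i$ and the atoms $bw_i+\sqrt{1-b^2}\,s_{i,j}$. The latter have mutual inner products $-\xi/(R-2)$. Together with $e_i$ they form a basis, so the Bore function is at most $\xi$. Also $\mu_B=cb^2=\mu$.

Formula (16) becomes
$$M_i(r)=\max\{\kappa|x|+\kappa'|y|,\ b|x|,\ |y|\}.$$
This is still nondecreasing in $|x|$. At the vector (17), its last two entries are strictly less than $z^n$. So the proof of Lemma 3(A) applies unchanged, and there are no ties. By (19),
$$1-z^2\le\frac1m\log\frac{1-\delta}{1-b^2}\le\frac{b^2-\delta}{m(1-b^2)}\le\frac{1-\xi-(R-1)\delta}{(R-2)m}.\qquad\square$$

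After one orthogonal block is appended, these dictionaries satisfy (2). Since $\delta<(1-\xi-R\delta)/R$, the decrement in (21) is at most $(R+1)/(R-2)$ times the decrement in (3). No bound in terms of $m,R,\xi,\mu_B$ can improve (3) by more than this factor.

Now take $\xi=0$, $R=10$ and $\mu=1/(20m)$. Each block contains an orthonormal basis, so $\beta^2\ge1/10$. The decrement in (21) is at most $31/(320m)<\beta^2/m$. Thus (4) fails for every $m\ge2$, by a factor growing exponentially in $n$. The error lies in Lemma 1 of [1], which asserts the second inequality of (8) without the factor $1-\varepsilon$. Inequality (6) is the corrected statement.

All our bounds concern the worst signal and the worst dictionary. For fixed intermediate values of $\beta$ and $\delta$, we have determined $\log Q$ only up to an absolute constant factor, and its exact value there remains open.

## REFERENCES

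[1] The source manuscript, with sections "Block incoherent dictionaries," "Exact block selection" and "Rate of convergence." Theorem numbers and our counterexample refer to this text; we have not checked whether [2] retains statement (4).

[2] L. Peotta and P. Vandergheynst, "Matching pursuit with block incoherent dictionaries," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[3] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[4] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] Y. C. Eldar, P. Kuppinger and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, 2010.

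[7] F. Locatello, R. Khanna, M. Tschannen and M. Jaggi, "A unified optimization view on generalized matching pursuit and Frank-Wolfe," arXiv:1702.06457, 2017.

[8] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander and H. Koepke, "Coordinate descent converges faster with the Gauss-Southwell rule than random selection," arXiv:1506.00552, 2015.

[9] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[10] E. D. Livshitz and V. N. Temlyakov, "Two lower estimates in greedy approximation," *Constr. Approx.*, vol. 19, 2003.

[11] D. M. Young, *Iterative Solution of Large Linear Systems*. Academic Press, 1971.
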